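# On a Short Proof of Convergence to the Pareto Set for a Multi–Objective (1+1)–EA in the Plane

Claude

*Autonomous unpublished manuscript*

Abstract—**Rudolph studied a (1+1) evolutionary algorithm that minimizes the squared distances to two points of the plane. It selects by a randomly chosen objective and mutates uniformly on a circle whose radius equals the current distance to the Pareto set. His argument for convergence with probability one uses many subcases, elliptic integrals and numerical evaluation. This note proves the same theorem with two cases and two elementary integrals, and without any martingale convergence theorem. For this algorithm and problem, the proof also shows that the distance to the Pareto set decays exponentially from every starting point, both with probability one and in mean.**

Keywords—**multi–objective optimization, evolutionary algorithms, drift analysis, almost sure convergence**

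## I. Introduction

When objectives conflict, a step that improves one of them may lead away from the Pareto set. An evolutionary algorithm (EA) that selects by one objective at a time therefore need not make monotone progress, and its convergence can be hard to prove even on simple problems. An early result of this kind is due to Rudolph [1], who analyzed a simplified form of a method of Kursawe [2]. Later work treats the convergence of abstract EAs on finite search spaces [3], the control of mutation strength [4], and alternating stochastic gradient methods for two objectives [5]. No other proof of Rudolph's theorem is known to the present author.

The setting of [1] is as follows. Fix $\mathbf z\in\mathbb R^2\setminus\{\mathbf 0\}$ and put $\mathbf c_0=\mathbf 0$, $\mathbf c_1=\mathbf z$. The functions to be minimized are

$$f_j(\mathbf x)=\|\mathbf x-\mathbf c_j\|^2,\qquad \mathbf x\in\mathbb R^2,\quad j=0,1. \tag{1}$$

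The Pareto set $\mathcal X^*$ is the segment from $\mathbf c_0$ to $\mathbf c_1$. Let $d(\mathbf x)$ be the distance from $\mathbf x$ to $\mathcal X^*$. Starting from any point $\mathbf X_0\in\mathbb R^2$, the algorithm sets

$$\mathbf Y_k=\mathbf X_k+d(\mathbf X_k)\,\mathbf U_k,\qquad
\mathbf X_{k+1}=\begin{cases}\mathbf Y_k&\text{if } f_{J_k}(\mathbf Y_k)<f_{J_k}(\mathbf X_k),\\ \mathbf X_k&\text{otherwise.}\end{cases} \tag{2}$$

Here $\mathbf U_k$ is uniform on the unit circle, $J_k$ is uniform on $\{0,1\}$, and all these variables are independent. Theorem 2 of [1] states that $d(\mathbf X_k)\to0$ with probability one.

The argument in [1] applies a supermartingale criterion from [6], which asks for a strict decrease of the expected distance. To obtain it, the plane is divided into three regions and the accepted offspring are followed across their borders. This produces incomplete elliptic integrals. In two of the regions, the required inequality rests wholly or partly on numerical contour plots. For one of these an analytic verification is said to be possible but is not given.

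The proof below asks for less. It shows that the expected distance does not increase, and that the distance shrinks by a factor of four with probability bounded away from zero. These two facts make the *square root* of the distance contract in expectation. The first needs no exact integration: an offspring is compared with the Pareto point nearest to its parent or, in one situation, with its own projection onto the segment.

Measuring the drift of $d$, and integrating it directly above the segment, are ideas from [1]. The square root is borrowed from the theory of Muller's walk on spheres [7], which is the iteration (2) without selection. Kyprianou, Osojnik and Shardlow [8, Section 2] use it for that walk inside a convex domain. No result of these papers is needed here.

Section II describes a single step of the algorithm, and Section III proves the theorem.

## II. Geometric Preliminaries

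Fix a parent $\mathbf x\notin\mathcal X^*$ and let $\mathbf p$ be the point of $\mathcal X^*$ nearest to it. Let $\mathbf X^+$ be the next parent, and put $R=d(\mathbf X^+)/d(\mathbf x)$.

### A. Choice of Coordinates

Applying one similarity transformation to $\mathbf x$, $\mathbf c_0$ and $\mathbf c_1$ does not change the distribution of $R$. We may therefore use coordinates in which

$$\mathbf x=(0,0),\qquad \mathbf p=(1,0),\qquad \mathbf c_j=(a_j,b_j).$$

Then $d(\mathbf x)=1$, and the offspring is $\mathbf Y(\theta)=(\cos\theta,\sin\theta)$ with $\theta$ uniform on $(-\pi,\pi)$. Since $\mathbf p$ is the point of the segment nearest to the origin, $a_0\ge1$ and $a_1\ge1$.

### B. The Accepted Arcs

Objective $j$ accepts the offspring when $\|\mathbf Y(\theta)-\mathbf c_j\|^2<\|\mathbf c_j\|^2$, that is, when

$$a_j\cos\theta+b_j\sin\theta>\tfrac12. \tag{3}$$

This condition cuts the unit circle with an open half–plane that contains $\mathbf p$ and whose closure misses the origin. So the accepted offspring form an open arc through $\mathbf p$ of length less than $\pi$.

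Cut each of the two arcs at $\mathbf p$, obtaining four *pieces*. When a single piece of length $\beta$ is considered, we reflect in the first axis if necessary, so that the piece is given by $0<\theta<\beta$. Its *contribution* is

$$I=\int_0^\beta\big(d(\mathbf Y(\theta))-1\big)\,d\theta .$$

A rejected offspring gives $R=1$. Hence $4\pi\,(\mathsf E[R]-1)$ is the sum of the four contributions.

### C. The Chord Bound

Because $\mathbf p\in\mathcal X^*$,

$$d(\mathbf Y(\theta))\le\|\mathbf Y(\theta)-\mathbf p\|=2\sin(\theta/2)\qquad(0\le\theta\le\pi). \tag{4}$$

Integration gives

$$I\le H(\beta):=4-4\cos(\beta/2)-\beta .$$

The function $H$ is convex on $[0,\pi]$, with $H(0)=0$, $H(2\pi/3)=2-2\pi/3<0$ and $H(\pi)=4-\pi>0$. Call a piece *short* if $\beta\le2\pi/3$ and *long* otherwise. By convexity, **a short piece contributes at most $0$, and a long piece at most $4-\pi$.**

## III. Analysis

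The notion of convergence is that of [1].

*Definition 1:* Put $D_k=d(\mathbf X_k)$. Convergence to the Pareto set with probability one, or in mean, is the corresponding convergence of $D_k$ to zero. □

The only probabilistic tool is the following elementary criterion.

*Theorem 1:* Let $(D_k)$ be nonnegative and adapted to a filtration $(\mathcal F_k)$, with $D_0$ constant. Suppose that $D_{k+1}=R_kD_k$, where $R_k\ge0$ and, for some $\delta>0$ and all $k$,

$$\mathsf E[R_k\mid\mathcal F_k]\le1,\qquad \mathsf P\{R_k\le\tfrac14\mid\mathcal F_k\}\ge\delta .$$

Then $\mathsf E\big[\sqrt{D_k}\,\big]\le(1-\delta/8)^k\sqrt{D_0}$, and $D_k\to0$ with probability one.

*Proof:* In the identity

$$2\sqrt{R_k}=1+R_k-\big(1-\sqrt{R_k}\,\big)^2,$$

the square is at least $1/4$ whenever $R_k\le1/4$. Thus $\mathsf E\big[\sqrt{R_k}\mid\mathcal F_k\big]\le1-\delta/8$, and the bound follows by induction. Consequently $\sum_k\sqrt{D_k}$ has finite expectation. It is therefore finite with probability one, which forces $D_k\to0$. □

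We now verify the two hypotheses for the ratio $R$ of Section II. To prove $\mathsf E[R]\le1$, we show that the four contributions have a nonpositive sum.

*Case 1: $\mathbf p$ is an endpoint, say $\mathbf p=\mathbf c_j$.* For this objective, (3) reads $\cos\theta>1/2$, so both of its pieces have length $\pi/3$. The arc of the other objective has length less than $\pi$, so at most one of its pieces is long. The sum is therefore at most

$$2H(\pi/3)+4-\pi=12-4\sqrt3-\frac{5\pi}{3}<12-6.8-5.2=0 .$$

*Case 2: $\mathbf p$ is not an endpoint.* Then $\mathbf p$ lies strictly between $\mathbf c_0$ and $\mathbf c_1$, which forces $a_0=a_1=1$. Consider a long piece, belonging to objective $j$. It contains $\theta=2\pi/3$, so (3) gives $b_j>2/\sqrt3>1$. For $0<\theta<\beta$, the point $(1,\sin\theta)$ thus lies between $\mathbf p$ and $\mathbf c_j$, and hence in $\mathcal X^*$. It follows that $d(\mathbf Y(\theta))\le1-\cos\theta$ and

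$$I\le-\int_0^\beta\cos\theta\,d\theta=-\sin\beta\le0 .$$

So in this case every piece, short or long, contributes at most $0$.

For the second hypothesis, condition on the selected objective $j$ and reflect so that $b_j\ge0$. Every $\theta\in[0,1/4]$ satisfies (3), since the left side is at least $\cos\theta>1/2$. For these angles (4) gives $R\le\theta\le1/4$. Hence $\mathsf P\{R\le1/4\}\ge1/(8\pi)$.

Finally, let $\mathcal F_k$ be generated by $\mathbf X_0,\dots,\mathbf X_k$, and put $R_k=D_{k+1}/D_k$ when $D_k>0$. When $D_k=0$ the parent does not move, and we put $R_k=0$. Theorem 1 applies with $\delta=1/(8\pi)$, and the following is proved.

*Theorem 2:* For every $\mathbf z\ne\mathbf 0$ and every starting point in $\mathbb R^2$, the algorithm (2) on problem (1) converges to the Pareto set with probability one. Moreover,

$$\mathsf E\big[\sqrt{D_k}\,\big]\le q^k\sqrt{D_0},\qquad q=1-\frac1{64\pi}. \tag{5}$$

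□

The almost sure statement extends by conditioning to any random starting point that is independent of the variables $\mathbf U_k$ and $J_k$. The bound (5) also has consequences beyond the theorem of [1].

*Corollary 1:* In the setting of Theorem 2:

(a) for each $\lambda>q^2$, we have $D_k/\lambda^k\to0$ with probability one;

(b) with probability one, $\mathbf X_k$ converges to a point of $\mathcal X^*$;

(c) $\mathsf E[D_k]\le q^k\sqrt{D_0\,(D_0+k\|\mathbf z\|)}$ for all $k\ge0$.

*Proof:* By (5), the series $\sum_k\sqrt{D_k/\lambda^k}$ has finite expectation, which gives (a). Taking $\lambda<1$ shows that the step lengths $\|\mathbf X_{k+1}-\mathbf X_k\|\le D_k$ are summable with probability one. So $\mathbf X_k$ converges, and its limit lies in the closed set $\mathcal X^*$. This is (b).

For (c), a step accepted by objective $j$ satisfies

$$D_{k+1}\le\|\mathbf X_{k+1}-\mathbf c_j\|<\|\mathbf X_k-\mathbf c_j\|\le D_k+\|\mathbf z\| .$$

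Hence $D_k\le D_0+k\|\mathbf z\|$ always holds, and so $D_k\le\sqrt{D_0+k\|\mathbf z\|}\,\sqrt{D_k}$. Take expectations and use (5). □

## IV. Conclusions

Rudolph's theorem follows from bounding a distance by a chord. This bound handles every accepted piece of length at most $2\pi/3$. A longer piece either runs alongside the Pareto segment, where it contributes nothing positive, or is outweighed by the gain from the other objective.

The concluding section of [1] describes the mean rate of convergence as subexponential in general. The one–step ratio $\mathsf E[R]$ does tend to $1$ as the parent approaches an interior point of the segment, as eqn. (10) of [1] shows. Nevertheless, by Corollary 1(c), the sequence $\mathsf E[D_k]$ decays exponentially for this test problem. The constant $q$ has not been optimized.

As in [1], the result concerns two squared distances in the plane, uniform mutations on the circle, and a step size equal to $d(\mathbf X_k)$. Higher dimensions, Gaussian mutations and other convex objectives are not covered by this proof.

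## References

[1] G. Rudolph. On a multi–objective evolutionary algorithm and its convergence to the Pareto set. In *Proceedings of the 1998 IEEE International Conference on Evolutionary Computation*, pages 511–516. IEEE Press, Piscataway (NJ), 1998.

[2] F. Kursawe. A variant of evolution strategies for vector optimization. In H.-P. Schwefel and R. Männer, editors, *Parallel Problem Solving from Nature*, pages 193–197. Springer, Berlin and Heidelberg, 1991.

[3] G. Rudolph and A. Agapie. Convergence properties of some multi–objective evolutionary algorithms. In *Proceedings of the 2000 Congress on Evolutionary Computation*. IEEE Press, Piscataway (NJ), 2000.

[4] M. Laumanns, G. Rudolph, and H.-P. Schwefel. Mutation control and convergence in evolutionary multi–objective optimization. Technical report, Universität Dortmund, 2001.

[5] S. Liu and L. N. Vicente. Convergence rates of the stochastic alternating algorithm for bi–objective optimization. arXiv:2203.10605, 2022.

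[6] R. S. Bucy and P. D. Joseph. *Filtering for Stochastic Processes with Applications to Guidance*. Interscience Publishers, New York, 1968.

[7] M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *Annals of Mathematical Statistics*, 27(3):569–589, 1956.

[8] A. E. Kyprianou, A. Osojnik, and T. Shardlow. Unbiased 'walk–on–spheres' Monte Carlo methods for the fractional Laplacian. *IMA Journal of Numerical Analysis*, 38(3):1550–1578, 2018. arXiv:1609.03127.
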